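# FROM PROBABILISTIC TO ORDINARY BOUNDED RELATIVE ERROR: A HARMONIC MEAN LAW FOR LEARNED IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An importance sampling estimator with a learned parameter has a random relative error. Probabilistic bounded relative error controls this error with a given probability, but the variance of the overall estimator may still be infinite. We show that this gap can be closed when the output is nonnegative, the densities can be evaluated, and the learning can be repeated independently. If the learned relative error is bounded with some fixed positive probability, we construct an exactly unbiased estimator with ordinary bounded relative error, using expected numbers of presimulations and runs that are bounded in the rarity. With about $n$ runs, its relative variance is at most $(H+o(1))/n$, uniformly in the rarity, where $H$ is the *harmonic* mean of any law dominating the learned squared relative error. For dominating laws bounded away from zero, this constant is minimax among unbiased procedures that sample from the nominal or learned measures. In the same setting, we determine when a fixed number of presimulations suffices.

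## 1 INTRODUCTION

Importance sampling (IS) estimates a small probability by simulating under a measure that makes the event frequent and weighting by a likelihood ratio. The usual standard of quality is *bounded relative error* (BRE): the ratio of standard deviation to mean should stay bounded as the event becomes rarer (L'Ecuyer et al. 2010).

The IS measure is often learned in a presimulation, for instance by the cross-entropy (CE) method. Its squared relative error $V$ is then a random variable. For this situation, Tuffin and Ridder (2012) introduced *probabilistic bounded relative error* (P-BRE), whose weak form asks that $V$ be bounded in probability, uniformly in the rarity. They also observed that the overall estimator, learning included, has relative variance $\mathbb E[V]/n$ after $n$ runs. They left conditions for bounding $\mathbb E[V]$ to later work.

We ask a different question. *Can every learning algorithm with P-BRE be used, as it stands, to build an unbiased estimator with BRE? If so, which functional of the law of $V$ gives the best possible variance?*

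The difficulty is that an unlucky presimulation cannot be recognized. Empirical variances are unreliable in IS (Chatterjee and Diaconis 2018), which is a known obstacle to weighting estimators by their inverse variances (Owen and Zhou 2019). Even certifying a bound on $V$ from bounded outputs takes a sample size that grows with the rarity (Ben Gal 2026). A median of repetitions (Jerrum, Valiant, and Vazirani 1986) improves the confidence level, but it introduces a bias that averaging does not remove.

The closest earlier work mixes several IS densities (Hesterberg 1995; Veach and Guibas 1995). For a fixed list, Owen and Zhou (2000) showed that, with optimal control variates, a mixture does at least as well as any component would on its share of the runs. Mixtures of a prescribed number of random densities were studied by Medina-Aguayo and Everitt (2019) and West et al. (2020). Aeckerle-Willems, Klebanov, and Weissmann (2026) bound the error of IS with a learned density through its mean integrated errors. To our knowledge, none of these results obtains an unbiased BRE estimator from P-BRE alone. We will see that no prescribed number of learned densities can do so in general.

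We assume a nonnegative output, computable densities and independent presimulations. Let $\nu$ be a law on $[0,\infty]$ that stochastically dominates $V$ at every rarity, and suppose that $\beta=\nu(\{\infty\})<1$. Our results are the following.

- We construct an unbiased estimator that returns to the learning algorithm with a probability depending on the weights it observes. With about $n$ runs and $O(\log n)$ presimulations on average, its relative variance is at most $(H(\nu)+o(1))/n$, where $H(\nu)$ is the harmonic mean of $\nu$. Fixing a large $n$ turns weak P-BRE into BRE.
- Suppose also that $\nu$ is bounded away from zero, and consider procedures that sample from the nominal or learned measures. No unbiased procedure improves on $H(\nu)/n$ in the worst case. If $\beta>0$, relative mean square error $O(1/n)$ requires about $\log n/\log(1/\beta)$ presimulations, and our estimator comes arbitrarily close to this constant.
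- In the same setting, unbiased BRE with a deterministically bounded number of presimulations and a bounded expected number of runs is possible if and only if $\nu$ has a finite moment of some positive order.

Section 2 recalls the framework and shows the difficulty on an example. Section 3 defines the problems and procedures we consider. Section 4 constructs the estimator, Section 5 analyzes it, and Section 6 proves the lower bounds.

## 2 LEARNED IMPORTANCE SAMPLING AND THE OVERALL ESTIMATOR

Let the nominal measure $\mathbb P$ and the IS measures $\{\mathbb P_\theta\}$ have jointly measurable densities $p$ and $q_\theta$ with respect to a $\sigma$-finite measure, which we omit from integrals. For an output function $g\ge0$, write $f=gp$. We want to estimate $\mu=\int f\in(0,\infty)$. The squared relative error of one run under $\mathbb P_\theta$ is
$$V(\theta)=\frac1{\mu^2}\int\frac{(f-\mu q_\theta)^2}{q_\theta}=\frac1{\mu^2}\int\frac{f^2}{q_\theta}-1 .$$
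We use $0/0=0$ and $y/0=\infty$ for $y>0$. Thus a density that misses part of the rare event is allowed, and has $V=\infty$.

A presimulation returns a random parameter $\hat\theta$. We write $\Pr$ and $\mathbb E$ for probability and expectation over all sources of randomness. When the problem depends on a rarity parameter $\varepsilon$, *weak P-BRE* means that for every $\alpha\in(0,1)$ there is a $K<\infty$ with
$$\inf_\varepsilon\Pr\big(V(\hat\theta)\le K\big)>\alpha. \tag{1}$$
This does not control $\mathbb E[V(\hat\theta)]$, and the usual mixtures do not repair it.

**Example 1** Following Example 1 of Tuffin and Ridder (2012), let $X$ be exponential with rate 1, let $g(x)=I\{x\le\varepsilon\}$ with $\varepsilon\le1$, and let $\mathbb P_\theta$ be exponential with rate $\theta$. We presimulate under $\mathbb P$ until $k$ observations $X_1,\dots,X_k$ have fallen in $[0,\varepsilon]$. The CE parameter is $\hat\theta=k/\sum_iX_i\ge1/\varepsilon$.

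Each $X_i/\varepsilon$ has a density between $1/e$ and $e$ on $[0,1]$, so $\Pr(\hat\theta\varepsilon>t)\le ek/t$. Since $\varepsilon/2\le\mu\le\varepsilon$, we also have $1+V(\hat\theta)\le4e^{\hat\theta\varepsilon}$. Hence weak P-BRE holds.

Now take $m$ independent presimulations, $\varepsilon$ small, and $t=4\log(1/\varepsilon)$. With probability at least $(2et)^{-km}$, all $km$ observations lie in $[\varepsilon/(2t),\varepsilon/t]$. Each learned density is then at most $2t\varepsilon\le1$ on $[\varepsilon/2,\varepsilon]$. Every mixture of these densities and $p$ therefore has relative second moment at least $1/(2e^2\varepsilon)$. For all fixed $k$ and $m$, its expected squared relative error is unbounded as $\varepsilon\to0$. $\square$

## 3 PROBLEM CLASSES AND PROCEDURES

A *problem* consists of $\mathbb P$, $\{\mathbb P_\theta\}$, $g$ and the law of $\hat\theta$.

**Definition 1** For a probability law $\nu$ on $[0,\infty]$, let $\mathscr C(\nu)$ be the class of problems such that $\Pr(V(\hat\theta)>v)\le\nu((v,\infty])$ for all $v\ge0$. Put
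$$\beta=\nu(\{\infty\}),\qquad H(\nu)=\Big(\int v^{-1}\,\nu(dv)\Big)^{-1},$$
with $H(\nu)=0$ if the integral diverges.

The harmonic mean $H(\nu)$ is finite exactly when $\beta<1$. A family indexed by $\varepsilon$ lies in $\mathscr C(\nu)$ for the law $\nu$ with distribution function $\inf_\varepsilon\Pr(V(\hat\theta)\le v)$. For this law, weak P-BRE says that $\beta=0$, while (1) for a single $\alpha>0$ already gives $\beta<1$. A bound that is uniform over $\mathscr C(\nu)$ is in particular uniform in the rarity.

**Definition 2** A *procedure* is a randomized algorithm that knows the densities $p$ and $q_\theta$, but not $g$ or the law of $\hat\theta$. It may adaptively perform two operations:

A. a *presimulation*, which returns an independent copy of $\hat\theta$;

B. a *run*, which draws $X$ from $\mathbb P$, or from $\mathbb P_\theta$ for a previously returned $\theta$, and reveals $(X,g(X))$.

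It stops almost surely, after $N$ presimulations and $T$ runs, and returns an estimate $Y$.

**Remark 1** A presimulation counts as one operation and returns only its parameter. Its internal cost may grow with the rarity, as in Example 1. Our results concern how often it has to be repeated.

## 4 AN UNBIASED ESTIMATOR THAT LEARNS AGAIN

Fix $\kappa>0$ and an integer $n\ge2$, and put
$$m=\lceil\kappa\log n\rceil,\qquad s=\lceil\sqrt n\,\rceil,\qquad A=nm^2,\qquad\lambda=m^{3/4}.$$
A *block* is generated as follows. First, $m$ presimulations give a *pool* $\theta_1,\dots,\theta_m$ and a mixture $Q=m^{-1}\sum_iq_{\theta_i}$. We then form three independent averages of $f/Q$, each from $s$ runs under $Q$, and call the smallest one $\hat\mu$.

Consider independent blocks $j=0,1,2,\dots$, with mixtures $Q_j$ and thresholds $c_j=A\hat\mu_j$. On $\{f>0\}$ define
$$u_j=\frac f{c_jQ_j},\qquad\ell_j=\frac{\log\max(1,u_j)}\lambda,\qquad\tau=\inf_{j\ge1}(j+\ell_j),\qquad W=(\tau-\ell_0)^+,$$
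with $W=0$ when $\ell_0=\infty$. Integrals involving these functions are taken over $\{f>0\}$.

We will multiply the IS weight $f/Q_0$ by $W$. If the weights of a point under blocks 0 and 1 are both below their thresholds, then $W=1$. If block 0 covers the point much worse than later blocks do, then $W=0$. If it covers the point better, $W$ can exceed 1. These effects cancel exactly, by a conservation argument of the kind used for stationary queues (Loynes 1962).

**Proposition 1** Assume that $\Pr(V(\hat\theta)<\infty)>0$. For almost every $x$ with $f(x)>0$, we have $\tau(x)<\infty$ almost surely and $\mathbb E[W(x)]=1$.

*Proof.* With positive probability, a pool contains a parameter with finite $V$ and its block has $\hat\mu>0$. For such a block, $\ell<\infty$ almost everywhere on $\{f>0\}$. By Fubini's theorem, $\Pr(\ell_0(x)<\infty)>0$ for almost every $x$ in this set.

Fix such an $x$, and let $G(t)=\Pr(\ell_0(x)>t)$. By independence,
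$$\Phi(t):=\Pr(\tau(x)>t)=\prod_{j\ge1}G(t-j).$$
Thus $\Phi=1$ on $[0,1)$ and $\Phi(t+1)=G(t)\Phi(t)$. Also $\Phi(t)\to0$, because $G(t_0)<1$ for some $t_0$. Therefore
$$\mathbb E[W(x)]=\int_0^\infty\Pr\big(\ell_0(x)\le t<\tau(x)\big)\,dt=\int_0^\infty\big(\Phi(t)-\Phi(t+1)\big)\,dt=1.\qquad\square$$

To avoid computing $W$ at points of small weight, we use randomized truncation (McLeish 2011; Rhee and Glynn 2015). We also use the control variates of Owen and Zhou (2000). The algorithm has four steps.

1. Generate block 0, with pool $\theta_1,\dots,\theta_m$. Put $R=f/Q_0$ and $\phi=(q_{\theta_i}/Q_0)_{i\le m}$.
2. Make $s$ new runs $X'_1,\dots,X'_s$ under $Q_0$. Among probability vectors $a$, let $\hat a$ be the minimizer of $\sum_i\big(R(X'_i)-\hat\mu_0\,a\cdot\phi(X'_i)\big)^2$ with least Euclidean norm. Put $b=\hat\mu_0\hat a$.
3. Draw $n$ independent pairs $(X,U)$, with $X\sim Q_0$ and $U$ an independent uniform on $(0,1)$. For each pair, put $Z=0$ if $f(X)=0$. Otherwise put
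$$Z=R(X)\int_0^\infty I\{\ell_0(X)\le t<\tau(X)\}\,\frac{I\{U\le p_{\lfloor t\rfloor}\}}{p_{\lfloor t\rfloor}}\,dt, \tag{2}$$
where $p_0=1$ and, for $k\ge1$, $p_k=\min(1,R(X)/c^*_k)$ with $c_k^*=\max(c_0,\dots,c_{k-1})$.
4. Return $Y_n=\hat\mu_0+n^{-1}\sum_{i=1}^n\big(Z_i-b\cdot\phi(X_i)\big)$.

Blocks $1,2,\dots$ are shared by all pairs and generated only on request. On $[k,k+1)$, the integrand in (2) depends only on blocks $0,\dots,k$. For $k\ge1$, it vanishes there unless
$$U\le p_k\quad\text{and}\quad j+\ell_j(X)>k\ \text{ for all }1\le j<k. \tag{3}$$
A pair with $f(X)>0$ *requests* block $k$ when (3) holds. This condition uses only earlier blocks, and once it fails it fails for all larger $k$. Under the assumption of Proposition 1 it eventually fails, so $Y_n$ is the output of a procedure.

## 5 FROM P-BRE TO BRE

**Theorem 1** Assume that $\beta<e^{-1/\kappa}$. For every $n\ge2$, $Y_n$ is unbiased on $\mathscr C(\nu)$. As $n\to\infty$, uniformly over $\mathscr C(\nu)$,
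$$\frac{\operatorname{Var}[Y_n]}{\mu^2}\le\frac{H(\nu)+o(1)}n,\qquad\mathbb E[T]=n+O(\sqrt n),\qquad\mathbb E[N]=\lceil\kappa\log n\rceil+o(1).$$

*Proof.* Multiplying $g$ by a positive constant multiplies $Y_n$ by that constant, so we take $\mu=1$. All $O$ and $o$ terms depend only on $\nu$ and $\kappa$. We write $\|\cdot\|$ for the $L^2$ norm over all randomness, and drop the argument $X$.

Let $\mathscr G$ be generated by all the blocks and $b$. Given $\mathscr G$, the $n$ summands of $Y_n$ are i.i.d. and each $\phi_i$ has mean 1. Since $W=0$ wherever $Q_0=0$,
$$\mathbb E[Y_n\mid\mathscr G]=\mathbb E[Z\mid\mathscr G]=\int fW.$$
Moreover $0\le b\cdot\phi\le m\hat\mu_0$, and $\hat\mu_0$ is integrable. Proposition 1 now gives $\mathbb E[Y_n]=1$, and
$$\operatorname{Var}[Y_n]\le\Big\|\int f(W-1)\Big\|^2+\frac1n\|Z-b\cdot\phi\|^2. \tag{4}$$

*Step 1: good blocks.* Choose $K<\infty$ with $\beta_K:=\nu((K,\infty])<e^{-1/\kappa}$. Put $C=m(1+K)$ and $\delta=2C/A$. Call a pool *good* if it contains a parameter with $V\le K$. For such a pool, $\int f^2/Q\le C$, and $f/Q$ has mean 1 under $Q$. Call a block *good* if its pool is good and $\hat\mu\ge1/2$. Let $B_j$ be the event that block $j$ is not good, and let $\gamma=\Pr(B_j)$.

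For a good pool, Chernoff's bound with $e^{-y}\le1-y+y^2/2$, $y\ge0$, shows that each of the three averages is below $1/2$ with probability at most $e^{-s/(8C)}$. Hence $\gamma\le\beta_K^m+3e^{-s/(8C)}=O(n^{-1-\eta})$ for some $\eta>0$. Since $e^\lambda=n^{o(1)}$,
$$A\gamma e^\lambda\to0,\qquad C/\lambda^2\to0,\qquad\delta=O(1/n). \tag{5}$$

Given any pool, each average has mean at most 1. Thus $\Pr(\hat\mu>t\mid\text{pool})\le t^{-3}$, and
$$\mathbb E[\hat\mu\mid\text{pool}]\le1,\qquad\mathbb E[\hat\mu^2\mid\text{pool}]\le3. \tag{6}$$
On $B_j$, either the pool is not good, or it is good and $\hat\mu_j<1/2$. Treating these cases separately gives
$$\mathbb E[c_j;B_j]\le A\gamma,\qquad\mathbb E[\hat\mu_j^2;B_j]\le3\gamma. \tag{7}$$
Let $J$ be the first index $j\ge1$ of a good block. By independence, (6) and (7), for all integers $i,k\ge0$,
$$\Pr(J>k)=\gamma^k,\qquad\mathbb E[c_i;J>k]\le A\gamma^k. \tag{8}$$
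Finally, $1\le\tau\le J+\ell_J$, and a good block $j$ has $c_j\ge A/2$. Such a block therefore satisfies
$$\int fu_j\le\delta,\qquad\int f\ell_j\le\delta,\qquad\int fI\{\ell_j>t\}\le\delta e^{-\lambda t}\quad(t\ge0). \tag{9}$$

*Step 2: the cost.* Let $\pi_k$ be the probability that a given pair requests block $k$. Outside $B_0$ we have $p_1\le2R/A$, so $\pi_1\le\gamma+2/A$. If $k\ge2$ and $J\le k/2$, then $p_k\le2R/A$, and a request implies $\ell_J>k/2$. By (8) and (9),
$$\pi_k\le\gamma^{\lfloor k/2\rfloor}+(2\delta/A)e^{-\lambda k/2}.$$
The expected number of blocks after block 0 is thus at most $n\sum_k\pi_k=O(n\gamma+n/A)=O(m^{-2})$. Each costs $m$ presimulations and $3s$ runs. This proves the claims on $N$ and $T$.

*Step 3: the conditional mean.* We have $|W-1|\le J-1+\ell_J+\min(\ell_0,1)$. By (9),
$$\Big|\int f(W-1)\Big|\le J-1+2\delta+I\{B_0\}.$$
The first term of (4) is therefore $O(\gamma+\delta^2)=o(1/n)$.

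*Step 4: the correction adds little.* We show that
$$\|(Z-R)^+\|\to0. \tag{10}$$
Let $Z^\flat$ be the part of (2) coming from those $t$ with $p_{\lfloor t\rfloor}<1$. The remaining part is at most $RW$, so $(Z-R)^+\le R(W-1)^++Z^\flat$.

Where $W>1$, we have $R\le c_0e^{\lambda\ell_0}$ and $W-1=\tau-1-\ell_0$. Since $y^2e^{-\lambda y}\le\lambda^{-2}$ for $y\ge0$,
$$R\,\big((W-1)^+\big)^2\le\frac{c_0}{\lambda^2}e^{\lambda(\tau-1)}I\{\tau>1\}\le\frac{c_0}{\lambda^2}e^{\lambda(J-1)}\big(I\{J>1\}+u_J\big).$$
For the last inequality, note that $J=1$ and $\tau>1$ imply $e^{\lambda\ell_J}=u_J$. Integrate against $f$, and use (9) and the independence of $c_0$ and $J$:
$$\|R(W-1)^+\|^2\le\frac A{\lambda^2}\,\mathbb E\big[e^{\lambda(J-1)}(I\{J>1\}+\delta)\big]=O\big(A\gamma e^\lambda+C/\lambda^2\big).$$

Next write $Z^\flat=\int_1^\infty\zeta_t\,dt$, where $\zeta_t$ is the corresponding integrand of (2), including the factor $R$. Let $k=\lfloor t\rfloor$. When $p_k<1$, we have $R/p_k=c_k^*\le\sum_{i<k}c_i$. Averaging over $U$ and $X$, and splitting according to $J$ by means of (8) and (9), gives
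$$\|\zeta_t\|^2\le\mathbb E\Big[c_k^*\int fI\{\tau>t\}\Big]\le kA\Big(\gamma^k+\delta\sum_{j=1}^k\gamma^{j-1}e^{-\lambda(t-j)}\Big).$$
By Minkowski's inequality,
$$\|Z^\flat\|\le\sum_{k\ge1}\sqrt{kA\gamma^k}+\sqrt{2C}\sum_{j\ge1}\gamma^{(j-1)/2}\int_j^\infty\sqrt t\,e^{-\lambda(t-j)/2}dt=O\big(\sqrt{A\gamma}+\sqrt C/\lambda\big).$$
Now (5) gives (10).

*Step 5: reduction to a good pool.* Put $Z'=\min(Z,R)$. If $Z'>0$, then $\ell_0<\tau$, so $R\le c_0e^{\lambda J}(1+u_J)$. By (7), (9) and independence,
$$\mathbb E[Z'^2;B_0]\le A\gamma\,\mathbb E[e^{\lambda J}](1+\delta)=O(A\gamma e^\lambda)\to0.$$
Also $\mathbb E[(b\cdot\phi)^2;B_0]\le3m^2\gamma\to0$.

Outside $B_0$, we claim that $|Z'-b\cdot\phi|\le|R-b\cdot\phi|$. This is clear if $R=0$. If $0<R\le c_0$, then $\ell_0=0$ and the interval $[0,1)$ contributes $R$ to (2), so $Z'=R$. If $R>c_0$, then $R>2m\hat\mu_0\ge2\,b\cdot\phi$, and the claim follows from $0\le Z'\le R$.

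Let $\Gamma$ be the event that pool 0 is good. Together with (10), these bounds give
$$\|Z-b\cdot\phi\|\le\|(R-b\cdot\phi)I\{\Gamma\}\|+o(1). \tag{11}$$

*Step 6: the harmonic mean.* Condition on a good pool 0. For a vector $y$, put $L(y)=\int(R-y\cdot\phi)^2Q_0$. Write $V_i=V(\theta_i)$ and $\widehat H=m/\sum_iV_i^{-1}\le mK$. Take the classical inverse-variance weights $a_i^*=V_i^{-1}/\sum_kV_k^{-1}$, or a unit vector at an index with $V_i=0$ if there is one. The Cauchy–Schwarz inequality, with $i$ ranging over the indices where $a_i^*>0$, gives
$$L(a^*)=m\int\frac{\big(\sum_ia_i^*(f-q_{\theta_i})\big)^2}{\sum_{k=1}^mq_{\theta_k}}\le m\sum_i(a_i^*)^2V_i=\widehat H.$$
Hence $L(\hat\mu_0a^*)^{1/2}\le\widehat H^{1/2}+m|\hat\mu_0-1|$. The conditional mean of $(\hat\mu_0-1)^2$ is at most $3C/s$.

Let $e_1$ and $e_2$ be the largest absolute errors of the sample means of $R\phi_i$ and of $\phi_i\phi_k$, respectively, over the sample $X'_1,\dots,X'_s$. Since $\sum_i\phi_i^2\le m^2$, summing variances shows that their conditional means are at most $m\sqrt{C/s}$ and $m^2/\sqrt s$. Expanding the square in the definition of $\hat a$ gives
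$$L(b)\le L(\hat\mu_0a^*)+4\hat\mu_0e_1+2\hat\mu_0^2e_2.$$
Given the pool, $\hat\mu_0$ is independent of $(e_1,e_2)$. Using (6), we obtain
$$\|(R-b\cdot\phi)I\{\Gamma\}\|\le\mathbb E[\widehat H;\Gamma]^{1/2}+o(1). \tag{12}$$

Fix $M>0$ and $z\in(0,1)$. The variables $\min(V_i^{-1},M)$ are i.i.d., with mean at least $h_M=\int\min(v^{-1},M)\,\nu(dv)>0$. By Hoeffding's inequality,
$$\mathbb E[\widehat H;\Gamma]\le\frac1{(1-z)h_M}+mK\exp\big(-2mz^2h_M^2/M^2\big).$$
Let $n\to\infty$, and then $z\to0$ and $M\to\infty$. This gives $\mathbb E[\widehat H;\Gamma]\le H(\nu)+o(1)$. Combining (4), Step 3, (11) and (12) completes the proof. $\square$

**Corollary 1** Suppose that (1) holds for one pair $\alpha>0$, $K<\infty$. Then there are $\kappa$ and $n$, depending only on $\alpha$ and $K$, such that $Y_n$ is unbiased and has BRE, with $\mathbb E[N]$ and $\mathbb E[T]$ bounded uniformly in $\varepsilon$.

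*Proof.* Apply Theorem 1 to the law with mass $\alpha$ at $K$ and mass $1-\alpha$ at $\infty$, and fix a sufficiently large $n$. $\square$

**Remark 2** The corollary covers Example 1, as well as any learning algorithm meeting a sufficient condition for P-BRE. Each run takes $O(\log n)$ density evaluations on average, so this cost is also bounded in the rarity. We have not tuned the constants, and the $o(1)$ term given by the proof decreases only as a power of $1/\log n$.

## 6 LOWER BOUNDS

Throughout this section we assume that
$$\beta<1\quad\text{and}\quad\nu([0,v_0))=0\ \text{ for some }v_0>0. \tag{13}$$
Call a procedure an *$(n,\sigma)$-procedure*, where $0<\sigma<\infty$, if $\mathbb E[T]\le n$ and $\mathbb E[(Y-\mu)^2]\le\sigma^2\mu^2$ throughout $\mathscr C(\nu)$. The lower bounds use only problems on finite spaces in which $g$ is the indicator of a rare event.

We will use the following observation twice. If $Y$ and $Y'$ have means $\mu<\mu'$ and coincide outside an event $E$, then
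$$(\mu'-\mu)(1-\Pr(E))\le\sqrt{\Pr(E)\operatorname{Var}[Y']}+\mathbb E[|Y-\mu|;E]. \tag{14}$$
Indeed, $(Y'-\mu')-(Y-\mu)$ has mean zero and equals $\mu-\mu'$ outside $E$.

### 6.1 The Harmonic Mean Is Optimal

**Theorem 2** Under (13), every $(n,\sigma)$-procedure that is unbiased on $\mathscr C(\nu)$ has $\sigma^2\ge H(\nu)/n$. Consequently, the smallest worst-case relative variance of an unbiased procedure with at most $n$ expected runs is $(H(\nu)+o(1))/n$.

*Proof.* The second claim follows from the first and from Theorem 1, applied with $n-O(\sqrt n)$ in place of $n$.

We first discretize $\nu$. Let $F^{-1}$ be its quantile function, with $F^{-1}(0)=v_0$. For an integer $d\ge\max(2,v_0)$ and $r=0,\dots,d-1$, put
$$w_r=\min(F^{-1}(r/d),d),\qquad\tilde w_r=(1-1/d)w_r,\qquad\rho=\frac1d\sum_r\frac1{\tilde w_r}.$$
The uniform law on the $w_r$ is dominated by $\nu$. Since $1/F^{-1}$ is bounded and monotone, $\rho\to1/H(\nu)$ as $d\to\infty$.

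Fix an integer $S\ge1$ and a small $h>0$, and let $h_k=h2^{-k}$. The space consists of points $o$, $x_0$ and $x_{k,r}$, for $1\le k\le S$ and $r\in\mathbb Z_d$. For $\theta\in\mathbb Z_d$, put
$$\mathbb P(x_0)=\varepsilon,\quad\mathbb P(x_{k,r})=\varepsilon h_k,\qquad\mathbb P_\theta(x_0)=1-\omega,\quad\mathbb P_\theta(x_{k,r})=h_k^2/\tilde w_{r+\theta},$$
where $\omega=d\rho\sum_kh_k^2$. The remaining mass of $\mathbb P$ is at $o$. Take $h$ so small that $\omega<1$ and $\omega/(1-\omega)\le v_0/d$. Then take $\varepsilon\le\rho h_S$ small enough for $\mathbb P$ to be a probability. Let $\hat\theta$ be uniform on $\mathbb Z_d$.

The base problem has rare event $\{x_0\}$, and $V=\omega/(1-\omega)\le v_0$. Problem $(k,r)$ has rare event $\{x_0,x_{k,r}\}$, of probability $\varepsilon(1+h_k)$, and
$$V(\theta)=\frac{(1-\omega)^{-1}+\tilde w_{r+\theta}}{(1+h_k)^2}-1\le w_{r+\theta}.$$
All these problems lie in $\mathscr C(\nu)$.

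Run the procedure on the base problem, with output $Y$. Whichever measure it chooses, a run falls in $\{x_{k,r}:r\in\mathbb Z_d\}$ with probability at most $d\rho h_k^2$. So for each $k$ there is an $r_k$ such that the event $E_k$ of ever drawing $x_{k,r_k}$ satisfies $\Pr(E_k)\le n\rho h_k^2$.

With the same random inputs, the output on problem $(k,r_k)$ equals $Y$ outside $E_k$. Apply (14), divide by $\varepsilon h_k$, and average over $k$:
$$1-n\rho h^2\le\sigma(1+h)\sqrt{n\rho}+\frac1{S\varepsilon}\,\mathbb E\Big[|Y-\varepsilon|\sum_{k=1}^S\frac{I\{E_k\}}{h_k}\Big].$$
Using many scales makes the last term small. Since $\Pr(E_k\cap E_l)\le n\rho\min(h_k,h_l)^2$,
$$\mathbb E\Big[\Big(\sum_k\frac{I\{E_k\}}{h_k}\Big)^2\Big]\le n\rho\sum_{k,l}2^{-|k-l|}\le3Sn\rho.$$
The Cauchy–Schwarz inequality now gives
$$1-n\rho h^2\le\sigma\sqrt{n\rho}\,\big(1+h+\sqrt{3/S}\big).$$
Let $h\to0$, then $S\to\infty$, then $d\to\infty$. $\square$

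### 6.2 The Number of Presimulations

The next two proofs use a space of three points $o,x_0,x_1$ and two parameters $+$ and $-$. For small $\varepsilon$, let
$$\mathbb P(x_0)=\mathbb P(x_1)=\varepsilon,\qquad\mathbb P_+(x_0)=\mathbb P_+(x_1)=\tfrac12,\qquad\mathbb P_-(x_0)=1-\varepsilon,\quad\mathbb P_-(x_1)=\varepsilon.$$

In the *base problem*, the rare event is $\{x_0\}$ and every presimulation returns $-$. Here $V=\varepsilon/(1-\varepsilon)\le v_0$, so this problem lies in $\mathscr C(\nu)$. For an $(n,\sigma)$-procedure, the event $E$ of ever drawing $x_1$ has probability at most $n\varepsilon$.

In *problem $t$*, the rare event is $\{x_0,x_1\}$ and a presimulation returns $-$ with probability $t$. Here $V(+)=0$ and $V(-)\le1/\varepsilon$. This problem lies in $\mathscr C(\nu)$ whenever $t\le\beta_\varepsilon:=\nu([1/\varepsilon,\infty])$.

**Theorem 3** Assume (13), $\beta>0$ and $\sigma^2\le1/32$. Every $(n,\sigma)$-procedure, biased or not, satisfies
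$$\sup_{\mathscr C(\nu)}\mathbb E[N]\ge(1-4\sigma^2)\,\frac{\log(1/(32\sigma^2))}{\log(1/\beta)}.$$
In particular, if $\sigma^2=O(1/n)$, the supremum is at least $(1-o(1))\log n/\log(1/\beta)$.

*Proof.* In the base problem, let $D=E^c\cap\{Y\le3\varepsilon/2\}$. Its probability $\pi$ is at least $1-4\sigma^2-n\varepsilon$, which exceeds $1/2$ for small $\varepsilon$.

Couple this execution with one on problem $\beta$, drawing the presimulation answers of the latter independently. Given the base execution, the first $N$ answers are all $-$ with probability $\beta^N$. If this happens on $D$, the executions coincide and the error on problem $\beta$ is at least $\varepsilon/2$. With expectations taken in the base problem, Jensen's inequality gives
$$4\varepsilon^2\sigma^2\ge\frac{\varepsilon^2}4\,\mathbb E[\beta^N;D]\ge\frac{\varepsilon^2}8\,\beta^{\mathbb E[N]/\pi}.$$
Take logarithms and let $\varepsilon\to0$. $\square$

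Theorem 1 allows every $\kappa>1/\log(1/\beta)$, so this constant is sharp. It remains to see when the number of presimulations has to be random.

**Theorem 4** Under (13), the following are equivalent.

A. For some finite $n$, $\sigma$ and $m$, there is an $(n,\sigma)$-procedure that is unbiased on $\mathscr C(\nu)$ and always has $N\le m$.

B. $\int v^a\,\nu(dv)<\infty$ for some $a>0$.

*Proof.* Assume B. Take $m>1/a$ presimulations and make one run under their equal mixture $Q$. Since $V<\infty$ almost surely, $f/Q$ is unbiased. Its relative second moment is at most $m(1+\mathbb E[\min_iV(\theta_i)])$. This is bounded over $\mathscr C(\nu)$, because $\Pr(\min_iV(\theta_i)>v)=O(v^{-am})$.

Assume A, with $m\ge1$. We show that $\beta_\varepsilon=O(\varepsilon^{1/m})$, which gives B for every $a<1/m$. We may take $\varepsilon$ small and suppose that $0<\beta_\varepsilon<1$.

Draw the $m$ presimulation answers in advance. In problem $t$, the conditional mean of $Y$ given these answers does not depend on $t$. It is finite, since every sequence of answers has positive probability in problem $\beta_\varepsilon$. Hence $\mathbb E[Y]$ is a polynomial in $t$. It equals $2\varepsilon$ on $[0,\beta_\varepsilon]$, and therefore also at $t=1$.

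Thus the output $Y'$ obtained when all answers are $-$ has mean $2\varepsilon$. These answers have probability $\beta_\varepsilon^m$ in problem $\beta_\varepsilon$, so $\operatorname{Var}[Y']\le4\varepsilon^2\sigma^2\beta_\varepsilon^{-m}$. With the same random inputs, $Y'$ equals the base output outside $E$. By (14) and the Cauchy–Schwarz inequality,
$$\varepsilon(1-n\varepsilon)\le\sqrt{n\varepsilon}\,\big(2\varepsilon\sigma\beta_\varepsilon^{-m/2}+\varepsilon\sigma\big).$$
Hence $\beta_\varepsilon^m\le9\sigma^2n\varepsilon/(1-n\varepsilon)^2$, as required. $\square$

Weak P-BRE permits tails such as $\nu((v,\infty])=1/\log v$ for $v\ge e$, which has no finite moment of positive order. On such a class, an unbiased procedure with BRE and a bounded expected number of runs cannot have a fixed cap on its number of presimulations. By Theorem 1, a bounded *expected* number is nevertheless enough.
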